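\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\APS}{\mathsf{APS}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\WPROP}{\mathsf{WPROP}}
\newcommand{\bX}{\mathbf{X}}

\title{Weighted PROPX Allocations for Additive Chores\\ with the Optimal AnyPrice Share Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of indivisible chores to agents with additive costs and arbitrary shares.
Li, Li and Wu proved that an allocation that is weighted proportional up to any item (WPROPX) can be computed efficiently, and that it approximates the anyprice share (APS) within a factor of $2$.
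We show that the best worst-case APS ratio compatible with WPROPX is exactly $3/2$.
We give a polynomial-time algorithm whose output is both WPROPX and $3/2$-APS, and for every $\alpha<3/2$ we construct an instance, with sufficiently many agents, in which no WPROPX allocation is $\alpha$-APS.
The best published ratio that we know for arbitrary shares is $1.733$, and it comes without a WPROPX guarantee.
For agents with equal shares, we also show that PROPX is compatible with a $13/11$-approximation of the maximin share, improving the earlier ratio of $4/3$.
\end{abstract}

\section{Introduction}

A basic requirement in dividing work is \emph{proportionality}: an agent who is responsible for a fraction $s_i$ of the work should bear at most that fraction of the total cost, as she measures it.
When the tasks (chores) are indivisible this may be impossible, and two kinds of relaxation are common.
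The first keeps the proportional share and forgives one item.
In particular, an allocation is \emph{proportional up to any item} (PROPX, or WPROPX for unequal shares) if each agent meets her share after dropping even her cheapest chore.
The second kind replaces the proportional share by a benchmark that accounts for indivisibility, such as the \emph{maximin share} (MMS)~\cite{Budish} for symmetric agents or the \emph{anyprice share} (APS)~\cite{BEF} for asymmetric agents.

The two kinds protect an agent in different situations.
When chores are small, PROPX is almost exact, while a multiplicative approximation of a share can overload her by a constant factor.
When chores are large, PROPX may give her two chores that each cost her entire share.
It is therefore natural to ask for both guarantees in one allocation.

Li, Li and Wu~\cite{LLW} obtained two results of this form.
Their \emph{bid-and-take} algorithm computes an allocation that is WPROPX and $2$-APS.
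For symmetric agents, they compute an allocation that is PROPX and $4/3$-MMS.
The share approximations have since been improved to $1.733$ for APS~\cite{FH} and $13/11$ for MMS~\cite{HS}, by algorithms that do not guarantee PROPX.
We ask how good the approximation can be when (weighted) PROPX must hold exactly.

\subsection{Main Results}

There are $n$ agents with additive costs and $m$ chores, and the shares $s_i$ sum to $1$.
Our main result, proved in Theorem~\ref{thm:main}, strengthens the weighted theorem of~\cite{LLW}.
It also improves the ratio of~\cite{FH}, although their algorithm needs only ordinal preferences and ours uses cardinal costs.

\medskip\noindent
{\bf Result 1.1} (WPROPX and APS){\bf .}
{\em For additive costs and arbitrary shares, an allocation that is both WPROPX and $3/2$-APS exists and can be computed in polynomial time.}
\medskip

Bid-and-take gives the chores, in decreasing order of cost, to the lowest bidder among the agents who have not yet filled their shares.
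It exceeds the ratio $3/2$ only by giving someone two large chores.
Simply skipping such an agent destroys the analysis, which needs every remaining agent to bid at least the winning price on every chore.
Instead, we let an agent who holds a large chore raise her bids on the large chores and lower her bids on the rest.
The agents in this position exchange their chores in a matching market until one chore can be released to another agent.
The released chore may arrive out of order, which would normally break WPROPX.
The key observation is that in this case its price is less than twice the recipient's remaining budget, and less than twice her bid on any chore she holds.

The ratio cannot be improved, regardless of running time (Theorem~\ref{thm:lower}).

\medskip\noindent
{\bf Result 1.2} (Optimality){\bf .}
{\em For every $\alpha<3/2$ there is an instance with positive additive costs and two types of agents in which no allocation is both WPROPX and $\alpha$-APS.}
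\medskip

The number of agents in these instances grows as $\alpha$ approaches $3/2$.
They admit $(1+o(1))$-APS allocations, so the loss is caused by WPROPX.

Finally, we improve the symmetric result of~\cite{LLW} in Theorem~\ref{thm:unweighted}.
This part is a short argument on top of the analysis of Huang and Segal-Halevi~\cite{HS}: adding a PROPX test to their algorithm does not affect its ratio.

\medskip\noindent
{\bf Result 2} (PROPX and MMS){\bf .}
{\em For additive costs and equal shares, some allocation is both PROPX and $13/11$-MMS.
For each fixed $\epsilon>0$, a PROPX and $(13/11+\epsilon)$-MMS allocation can be computed in polynomial time.}

\subsection{Other Related Works}

Aziz et al.~\cite{ALMWZ} extend~\cite{LLW} and study the efficiency of PROPX allocations.
Aziz and Li~\cite{AL} show that WPROPX and Pareto optimality are incompatible even for positive costs.
Envy-freeness up to any item, which implies PROPX, cannot always be satisfied for additive chores~\cite{HT}.
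For symmetric agents, envy-cycle elimination achieves the ratio $(4n-1)/(3n)$ for MMS~\cite{BK} and for APS~\cite{FH}, and $(1+\epsilon)$-MMS allocations exist when $n$ is sufficiently large~\cite{LLTWZ}.

Our exchange step is an equilibrium computation in a matching market with non-quasilinear preferences.
The existence of such equilibria is classical~\cite{CK,DG}, and algorithms are studied in~\cite{DHW,ABR}.
We use this step as a tool and claim no priority for it.
The appendix proves the version we need, by combining discretized salaries~\cite{CK}, deferred acceptance~\cite{GS} and Clarkson's reweighting technique~\cite{Clarkson}.

\section{Model and Solution Concepts}

Write $[k]=\{1,\ldots,k\}$.
Let $N$ be a set of $n\ge2$ agents and $M=[m]$ a set of chores, also called items.
Agent $i$ has cost $c_{ij}\ge0$ for item $j$, and $c_i(S)=\sum_{j\in S}c_{ij}$.
She has a share $s_i$, where $\sum_i s_i=1$, and her proportional share is $\WPROP_i=s_i\,c_i(M)$.
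The instance is \emph{unweighted} if all shares equal $1/n$.
An allocation $\bX=(X_i)_{i\in N}$ is a partition of $M$ into possibly empty bundles.
Running times refer to rational inputs encoded in binary.

An agent with share $0$ can be given nothing, and an agent with total cost $0$ can be given everything.
Hence we assume $s_i>0$ and, except in Section~\ref{sec:lower}, scale the costs so that $c_i(M)=1$ and $\WPROP_i=s_i$.

\begin{definition}[WPROPX]
An allocation is WPROPX if $c_i(X_i\setminus\{e\})\le\WPROP_i$ for all $i\in N$ and $e\in X_i$.
In an unweighted instance we call it PROPX.
\end{definition}

\begin{definition}[MMS and APS]
Let $\Pi$ be the set of partitions of $M$ into $n$ bundles, and $\mathcal R$ the set of nonnegative reward vectors on $M$ with sum $1$. Define
\[
\MMS_i=\min_{\mathbf Y\in\Pi}\max_{k}c_i(Y_k),\qquad
\APS_i=\max_{r\in\mathcal R}\ \min\Big\{c_i(S): S\subseteq M,\ \sum_{j\in S}r_j\ge s_i\Big\}.
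\]
An allocation is $\alpha$-APS if $c_i(X_i)\le\alpha\cdot\APS_i$ for all $i$. For unweighted instances, $\alpha$-MMS is defined in the same way.
\end{definition}

An instance has \emph{identical ordering} (IDO) if $c_{i1}\ge\cdots\ge c_{im}$ for all $i$.
The \emph{first} and \emph{last} items of a bundle are those of smallest and largest index.
The following reduction is standard~\cite{BL,BK,LLW}, and we recall its proof in the appendix.

\begin{lemma}\label{lem:ido}
Sort each agent's costs to obtain an IDO instance.
Any WPROPX allocation of the sorted instance can be converted in polynomial time into a WPROPX allocation of the original instance in which no agent has a larger cost.
\end{lemma}

Sorting changes neither $\MMS_i$ nor $\APS_i$, so from now on all instances are IDO.
Let $k_i=\lfloor1/s_i\rfloor$, and put $c_{ij}=0$ for $j>m$.
We compare costs with the \emph{chore share} of Feige and Huang,
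\[
\CS_i=\max\{s_i,\ c_{i1},\ c_{i,k_i}+c_{i,k_i+1}\}.
\]

\begin{lemma}[\cite{FH}]\label{lem:cs}
For every agent $i$ we have $\CS_i\le\APS_i$.
\end{lemma}
\begin{proof}
For the first term use the rewards $r_j=c_{ij}$, and for the second put all reward on item $1$.
The third term can exceed the second only if $k_i<m$.
In that case give reward $1/(k_i+1)<s_i$ to each item of $[k_i+1]$, so that the agent must take two of them.
\end{proof}

\section{Warm-up: Equal Shares}

We first consider unweighted instances.
Algorithm~\ref{alg:hffd} is the heterogeneous first-fit decreasing algorithm of Huang and Lu~\cite{HL} with one extra test: an agent approves an addition to a bundle only if the bundle is still within her proportional share.

\begin{algorithm}[ht]
\caption{\textsf{First-Fit Decreasing with a PROPX Test}\label{alg:hffd}}
\textbf{Input}: an unweighted IDO instance and thresholds $\tau_i\ge\frac{13}{11}\MMS_i$.

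\For{$k=1,\ldots,n$}{
 $B_k\gets\emptyset$.

 \For{each unallocated item $j$, in increasing order of index}{
  Add $j$ to $B_k$ if some remaining agent $i$ approves, that is, $c_i(B_k)\le1/n$ and $c_i(B_k\cup\{j\})\le\tau_i$.
 }
 Give $B_k$ to an agent who approved its last item (any remaining agent if $B_k=\emptyset$), and remove her.
}
\end{algorithm}

Fix an additive cost function $v$ on a set $M'$.
Compare bundles lexicographically by their lists of costs, sorted in decreasing order and padded with zeros.
Disjoint bundles $B_1,\ldots,B_n\subseteq M'$ are \emph{first-fit valid} for $(v,\tau)$ if each $B_k$ is lexicographically at least every $C\subseteq M'\setminus\bigcup_{l<k}B_l$ with $v(C)\le\tau$.
The reduction of Huang and Segal-Halevi to the MultiFit scheduling algorithm gives the following.

\begin{lemma}[{\cite[Sections 5 and 6]{HS}}]\label{lem:ffv}
Suppose $\tau$ is at least $13/11$ times the maximin share of $v$ on $M'$ with $n$ bundles, and all costs are positive.
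If $B_1,\ldots,B_n$ are first-fit valid for $(v,\tau)$, then they cover $M'$.
\end{lemma}

\begin{lemma}\label{lem:hffd}
Algorithm~\ref{alg:hffd} returns a PROPX allocation with $c_i(X_i)\le\tau_i$ for all $i$.
\end{lemma}
\begin{proof}
The owner of a nonempty bundle approved its cheapest item, which gives both inequalities.
It remains to show that every item is allocated.

Suppose item $e$ is left over.
Let $v$ and $\tau$ be the cost function and threshold of the agent who receives $B_n$, and let $B'_k=B_k\cap[e]$.
Some $k$ satisfies $v(B'_k)\le1/n$.
This agent did not approve adding $e$ to $B'_k$, so $v(e)>\tau-1/n>0$.
Consequently, for every $j\le e$ and every bundle $B$, the inequality $v(B)+v(j)\le\tau$ implies $v(B)<1/n$.
In other words, on $[e]$ she approves every item that fits under $\tau$.

We claim that $B'_1,\ldots,B'_n$ are first-fit valid on $[e]$.
Otherwise some available $C\subseteq[e]$ with $v(C)\le\tau$ is lexicographically larger than some $B'_k$.
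Let $p$ be the first position where their lists differ, and let $\gamma$ be the cost in that position of $C$.
Then $C$ has more items of cost $\gamma$ than $B'_k$, so one of them, say $j$, is not in $B'_k$.
When $j$ was examined, the bundle was contained in the first $p-1$ items of $B'_k$.
Its cost together with $j$ was therefore at most $v(C)\le\tau$, and $j$ would have been added.
This proves the claim.

Restricting to $[e]$ does not increase the maximin share.
Thus Lemma~\ref{lem:ffv} shows that $e$ is allocated, a contradiction.
\end{proof}

For existence, take $\tau_i=\frac{13}{11}\MMS_i$.
For computation, approximate $\MMS_i$ from above by the approximation scheme for makespan on identical machines~\cite{HoSh}.
With Lemma~\ref{lem:ido} we obtain the following.

\begin{theorem}\label{thm:unweighted}
Every unweighted instance with additive costs has an allocation that is PROPX and $13/11$-MMS.
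For each fixed $\epsilon>0$, a PROPX and $(13/11+\epsilon)$-MMS allocation can be computed in polynomial time.
\end{theorem}

\section{Computing WPROPX and $3/2$-APS Allocations}

We now allow arbitrary shares.
Call a bundle $S$ \emph{acceptable} for agent $i$ if $c_i(S\setminus\{e\})\le s_i$ for all $e\in S$ and $c_i(S)\le\frac32\CS_i$.
Every single item is acceptable, as is every bundle of cost at most $s_i$.
By Lemma~\ref{lem:cs}, it suffices to give everyone an acceptable bundle.

\subsection{Adjustable Bids}

Let $d_i(j)=\min\{c_{ij},s_i\}$.
Each agent has a parameter $\theta_i\in[0,1]$, initially $1$, and her \emph{bid} on item $j$ is
\[
b_i(j)=\begin{cases}
\theta_i\,d_i(j)+(1-\theta_i)\,s_i & \text{if } j\le k_i,\\
\theta_i\,d_i(j) & \text{if } j>k_i.
\end{cases}
\]
We extend $d_i$ and $b_i$ additively to bundles.
Decreasing $\theta_i$ makes the agent underbid on late items.
This is safe provided she holds one of the first $k_i$ items, as part (c) below shows.

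\begin{lemma}\label{lem:bids}
The bids have the following properties.
\begin{enumerate}
\item[(a)] $s_i\ge b_i(1)\ge\cdots\ge b_i(m)\ge0$ and $b_i(M)\le\theta_i\,d_i(M)+1-\theta_i\le1$.
\item[(b)] For $j\le k_i$ we have $b_i(j)\ge d_i(j)$, and decreasing $\theta_i$ does not decrease $b_i(j)$.
\item[(c)] Suppose $\theta_i=1$ or $S\cap[k_i]\ne\emptyset$. Then $b_i(S)-s_i\ge\theta_i(d_i(S)-s_i)$.
If in addition $b_i(S)<s_i$, then $\theta_i>0$ and $c_i(S)<s_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) hold because $d_i$ is nonincreasing, $d_i(j)\le s_i$ and $k_is_i\le1$.
In (c), the assumption gives $b_i(S)\ge\theta_id_i(S)+(1-\theta_i)s_i$.
If $b_i(S)<s_i$, then $\theta_i>0$ and $d_i(S)<s_i$.
No cost in $S$ is then truncated, so $c_i(S)=d_i(S)$.
\end{proof}

The parameters are changed only by the following exchange step.
Let $Z$ be a nonempty set of agents, and $J$ a set of $|Z|+1$ items with $J\subseteq[k_z]$ for all $z\in Z$.
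Each $j\in J$ has a price cap $g_j\le\min_{z\in Z}s_z$.
An injection $\pi:Z\to J$ leaves one \emph{spare} item.
We call $(\pi,\theta)$ \emph{competitive} if
\[
b_z(\pi(z))\le\min\{g_{\pi(z)},\ b_y(\pi(z))\}\qquad\text{for all }y,z\in Z.
\]

\begin{lemma}[Rematching]\label{lem:rematch}
Given a competitive pair $(\pi,\theta)$, we can compute in polynomial time a competitive pair $(\pi',\theta')$ with $0\le\theta'_z\le\theta_z$ for all $z\in Z$, under which every agent in $Z$ bids at least $g_\ell$ on the spare item $\ell$.
\end{lemma}

The proof is in the appendix.

\subsection{Bid-and-Take with Rematching}

As in~\cite{LLW}, we process item $t$ in round $t$ and keep a set $A$ of \emph{active} agents.
At the start of round $t$, an active agent $i$ is \emph{blocked} if
\[
|X_i|=1,\qquad t\le k_i\qquad\text{and}\qquad c_{it}>s_i/2.
\]
The other active agents are \emph{open}.
An open agent $u$ has remaining budget $\rho_u=s_u-b_u(X_u)$.
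Her \emph{offer} is $b_u(j)$ for an item $j<t$, and $\min\{b_u(t),\rho_u\}$ for item $t$.
Let $h_j$ be the lowest offer for $j$, with $h_j=\infty$ if no agent is open.
The open agents and the numbers $\rho_u$ and $h_j$ are fixed throughout the round.
Algorithm~\ref{alg:main} gives the full procedure.

\begin{algorithm}[ht]
\caption{\textsf{Bid-and-Take with Rematching}\label{alg:main}}
\textbf{Input}: an IDO instance with $c_i(M)=1$ and $s_i>0$ for all $i$.

Set $A\gets N$, and $X_i\gets\emptyset$, $\theta_i\gets1$ for all $i$.

\For{$t=1,\ldots,m$}{
 Let $Z$ be the set of blocked agents and $J=\{t\}\cup\bigcup_{z\in Z}X_z$. Compute $h_j$ for $j\in J$.

 \While{$Z\ne\emptyset$}{
  Let $y$ be an agent of smallest share in $Z$, and set $g_j\gets\min\{h_j,s_y\}$ for $j\in J$.

  Update the items and parameters of $Z$ by Lemma~\ref{lem:rematch}. Let $\ell$ be the spare item.

  \lIf{$h_\ell\le s_y$}{exit the while loop}

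  Let $j$ be the first item of $X_y\cup\{\ell\}$. Set $X_y\gets\{j\}$, remove $j$ from $J$, and remove $y$ from $Z$ and $A$.\label{line:retire}
 }
 Let $\ell$ be the unassigned item of $J$. Give it to an open agent $u$ whose offer is $h_\ell$.\label{line:give}

 Remove from $A$ every agent $i$ with $b_i(X_i)\ge s_i$.\label{line:inactive}

 \lIf{$A=\emptyset$}{give items $t+1,\ldots,m$ to $u$ and stop\label{line:stop}}
}
\textbf{Output}: the allocation $\bX$.
\end{algorithm}

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:main} is well defined, allocates every item, and gives each agent an acceptable bundle.
\end{lemma}
\begin{proof}
We show that the following invariants hold between rounds.
\begin{enumerate}
\item[(I1)] If $i,i'$ are active and $j\in X_i$, then $b_i(j)\le b_{i'}(j)$.
\item[(I2)] If $f$ is inactive, then $X_f$ is acceptable for $f$, and $b_i(X_f)\ge s_f$ for every active $i$.
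\item[(I3)] If $i$ is active, then $b_i(X_i)<s_i$, and either $\theta_i=1$ or $X_i\cap[k_i]\ne\emptyset$.
\end{enumerate}
They hold initially.
By (I3) and Lemma~\ref{lem:bids}(c), active agents also have acceptable bundles.
Consider round $t$, at whose start $A\neq\emptyset$ and exactly the items of $[t-1]$ are allocated.

\begin{claim}\label{cl:loop}
Every call to Lemma~\ref{lem:rematch} starts from a competitive pair.
The while loop preserves (I1) and (I2), and never removes $t$ from $J$.
\end{claim}
\begin{proof}
For the first call, let $z\in Z$ hold item $j<t$.
By (I1), her bid on $j$ is at most that of every active agent.
In particular it is at most $h_j$ and at most $b_y(j)\le s_y$, so the pair is competitive.
Between calls, the agents remaining in $Z$ keep their items and the caps do not decrease.

A call changes only the bids of agents $z\in Z$.
All allocated items lie in $[t]\subseteq[k_z]$, where these bids can only increase.
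This preserves (I2), and (I1) for the items of open agents.
For the items held by $Z$, (I1) follows from competitiveness, since $g_j\le h_j\le b_u(j)$ for every open $u$.

If Line~\ref{line:retire} is reached, then $h_\ell>s_y=g_\ell$.
Every active agent, including $y$, thus bids at least $s_y$ on $\ell$, and hence on the item $j\le\ell$ that $y$ receives.
A single item is acceptable, so (I2) is preserved.
Finally, $j$ is the first of two distinct items of $[t]$, so $j\ne t$.
\end{proof}

\begin{claim}\label{cl:price}
Some agent is open.
In Line~\ref{line:give} we have $h_\ell\le b_i(\ell)$ for every active $i$, and if $\ell\ne t$, then $h_\ell<2h_t$.
\end{claim}
\begin{proof}
If no agent is open, the while loop inactivates everyone and leaves $t$ unassigned.
Let $y$ be the last agent inactivated.
By the previous proof, $b_y(X_f)\ge s_f$ for all $f\in N$, including $f=y$.
Since $y$ was blocked, $b_y(t)\ge d_y(t)>s_y/2$.
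Hence $b_y(M)>\sum_fs_f=1$, contradicting Lemma~\ref{lem:bids}(a).

Open agents bid at least $h_\ell$ on $\ell$ by definition.
If $Z\ne\emptyset$ when the loop ends, then $g_\ell=h_\ell$, and Lemma~\ref{lem:rematch} gives the same bound for $Z$.
If $\ell\ne t$, then some $z\in Z$ holds $t$, and
\[
h_t\ge g_t\ge b_z(t)\ge d_z(t)>\frac{s_z}{2}\ge\frac{b_z(\ell)}2\ge\frac{h_\ell}{2}.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:accept}
The bundle $S$ of agent $u$ after Line~\ref{line:give} is acceptable.
\end{claim}
\begin{proof}
Assume $|S|\ge2$, and let $e$ be the last item of $S$.
We first show that $b_u(S\setminus\{e\})<s_u$.
If $\ell=t$, this is (I3).
Otherwise $b_u(\ell)=h_\ell$.
Both $\rho_u$ and $b_u(e)\ge b_u(t)$ are at least $h_t$, so Claim~\ref{cl:price} gives
\[
b_u(S\setminus\{e\})=s_u-\rho_u+h_\ell-b_u(e)\le s_u+h_\ell-2h_t<s_u.
\]
The set $S\setminus\{e\}$ contains the first item of $S$, which lies in $[k_u]$ if $\theta_u<1$.
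Lemma~\ref{lem:bids}(c) therefore gives $c_u(S\setminus\{e\})<s_u$.
As $e$ is a cheapest item of $S$, the WPROPX condition holds.
Moreover, every item of $S$ costs less than $s_u$, so $c_u$ and $d_u$ agree on $S$.

If $c_{ue}\le s_u/2$ or $e>k_u$, then $c_{ue}\le\CS_u/2$, and hence $c_u(S)\le\frac32\CS_u$.
Otherwise $S\subseteq[k_u]$ and all its items cost more than $s_u/2$, which forces $|S|=2$.
Then $\ell\ne t$, since otherwise $u$ would have been blocked.
Using Lemma~\ref{lem:bids}(b), $\rho_u\ge h_t>h_\ell/2$ and $h_\ell=b_u(\ell)\le s_u$, we obtain
\[
c_u(S)\le b_u(S)=s_u-\rho_u+h_\ell<s_u+\frac{h_\ell}{2}\le\frac32s_u\le\frac32\CS_u.\qedhere
\]
\end{proof}

We now check the invariants after Line~\ref{line:inactive}.
If $h_\ell=b_u(\ell)$, then Line~\ref{line:give} preserves (I1) by Claim~\ref{cl:price}.
Otherwise $\ell=t$ and $h_t=\rho_u$.
In that case every active agent $i$, including $u$, satisfies $b_i(S)\ge(s_u-\rho_u)+h_t=s_u$, and $u$ is inactivated.
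In both cases (I1) holds after Line~\ref{line:inactive}, and
\begin{equation}\label{eq:paid}
b_i(X_f)\ge s_f
\end{equation}
for every $f$ inactivated in that line and every $i$ active just before it.
Indeed, apart from the case just treated, this follows by summing (I1) over $X_f$.
Such an agent $f$ is either $u$ or a blocked agent holding one item, so her bundle is acceptable and (I2) holds.
Open agents keep their parameters and lose no items, while each agent $z\in Z$ holds an item of $[k_z]$.
Hence (I3) holds too.

It remains to consider a stop in Line~\ref{line:stop}.
By (I2) and \eqref{eq:paid}, at that point $b_u(X_f)\ge s_f$ for all $f\in N$.
Since $b_u(M)\le1$, we get $b_u(M)=1$, and the final bundle $S'$ of $u$ satisfies $b_u(S')\le1-\sum_{f\ne u}s_f=s_u$.
The parameter $\theta_u$ did not change in this round, so $\theta_u>0$ by (I3) and Lemma~\ref{lem:bids}(c).
Lemma~\ref{lem:bids}(a) now gives $d_u(M)=1$, that is, $d_u=c_u$.
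Finally, Lemma~\ref{lem:bids}(c) gives $c_u(S')\le s_u$, so $S'$ is acceptable.
\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:main} can be implemented in polynomial time.
\end{lemma}

Each call to Lemma~\ref{lem:rematch} either ends a while loop or is followed by an inactivation, so there are at most $m+n$ calls.
The appendix bounds the size of the numbers involved.
Lemmas~\ref{lem:ido}, \ref{lem:cs}, \ref{lem:correct} and~\ref{lem:time} together prove our main theorem.

\begin{theorem}\label{thm:main}
Every instance with additive costs and arbitrary shares has an allocation that is WPROPX and $3/2$-APS.
Such an allocation can be computed in polynomial time.
\end{theorem}

\section{Optimality of the Ratio}\label{sec:lower}

In this section we show that Theorem~\ref{thm:main} is tight.
The instance has many light agents, each of whom can take one large item or two medium items.
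There are three medium items, so the light agents cannot pair them all.
The resulting extra work falls on a single heavy agent, who cannot absorb it under WPROPX.

\begin{theorem}\label{thm:lower}
For every $\alpha<3/2$ there is an IDO instance with positive additive costs and two types of agents in which no WPROPX allocation is $\alpha$-APS.
\end{theorem}
\begin{proof}
Let $q\ge2$ be an integer, $L=4q+\frac12$ and $\delta=\frac1{16L}$.
There are $3q$ \emph{light} agents of share $1/L$ and one \emph{heavy} agent of share $\sigma=(q+\frac12)/L$.
The costs, which we do not normalize, are as follows.
\begin{center}
\begin{tabular}{c|ccc}
 & large & medium & tiny\\ \hline
number of items & $4q-1$ & $3$ & $512L$\\ \hline
cost $c$ of a light agent & $2$ & $1$ & $\delta$\\ \hline
cost $c'$ of the heavy agent & $3$ & $2$ & $\delta$
\end{tabular}
\end{center}
We have $c(M)=2L+32$ and $c'(M)=c(M)+L+\frac32$.
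The proportional shares of a light agent and of the heavy agent are therefore
\[
P=2+\frac{32}{L}\qquad\text{and}\qquad P'=\sigma\,c(M)+q+\frac12+\frac{3\sigma}2.
\]
Since $q\ge2$, we have $\frac14<\sigma\le\frac5{17}$ and $(3q+1)\delta\le\frac7{136}<\frac1{17}$. Thus
\begin{equation}\label{eq:slack}
\frac{3\sigma}{2}+(3q+1)\delta<\frac12.
\end{equation}

We first show that the APS of a light agent is at most $P$.
Draw a random bundle as follows.
Choose either one large item, each with probability $1/L$, or one pair of medium items, each pair with probability $1/(2L)$.
These probabilities sum to $1$.
Then add a uniformly random set of $512$ tiny items.
The bundle always costs $P$, and contains each item with probability $1/L$.
For any reward vector its expected reward is $1/L$, so some bundle of cost $P$ has reward at least $1/L$.

Next suppose that in some WPROPX allocation every light agent has cost less than $3$.
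Let $Y$ be the bundle of the heavy agent, and let $x$ be the number of large and medium items in $Y$.
A light agent holds at most one such item, unless she holds exactly two medium items, which at most one agent can do.
Hence
\[
x\ge(4q+2)-(3q+1)=q+1.
\]
A light agent who holds a tiny item has cost at most $P+\delta$ by WPROPX, and any other light agent has cost at most $2$.
It follows that
\begin{equation}\label{eq:rest}
c(Y)\ge c(M)-3q(P+\delta)=\sigma\,c(M)-3q\delta.
\end{equation}
As $c'(Y)=c(Y)+x$, inequalities \eqref{eq:slack} and \eqref{eq:rest} give
\begin{equation}\label{eq:excess}
c'(Y)-P'\ge x-q-\frac12-\frac{3\sigma}2-3q\delta>x-(q+1)+\delta.
\end{equation}
This excess is larger than $\delta$, so WPROPX implies that $Y$ has no tiny item.
By \eqref{eq:rest},
\[
2x\ge c(Y)\ge2q+1+32\sigma-3q\delta>2q+8.
\]
Now \eqref{eq:excess} gives $c'(Y)-P'>3$.
No item costs more than $3$, which contradicts WPROPX.

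Hence in every WPROPX allocation some light agent pays at least $3/P$ times her APS.
This ratio tends to $3/2$ as $q\to\infty$.
\end{proof}

Without WPROPX these instances are easy.
Give each light agent one large item and $512$ tiny items, which costs exactly her proportional share.
The heavy agent then exceeds $P'>3q$ by less than $3/2$, so the allocation is $(1+\frac1{2q})$-APS.

\section{Conclusion}

For additive chores and arbitrary shares, the optimal worst-case APS ratio of WPROPX allocations is $3/2$, and it can be achieved in polynomial time.
For equal shares, PROPX is compatible with $13/11$-MMS.

Several questions remain.
Our lower bound needs many agents, and we have not determined the optimal ratio for each fixed $n$.
We do not know whether the price-of-fairness guarantees of bid-and-take~\cite{LLW} can be combined with Theorem~\ref{thm:main}.
Finally, it would be interesting to know whether imposing PROPX changes the best achievable MMS ratio for equal shares.

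\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:ido}}
\begin{proof}
Let $c'$ denote the sorted costs and $\bX'$ the given allocation.
For $j=m,m-1,\ldots,1$, let the agent $i$ with $j\in X'_i$ pick her cheapest remaining original item.
Only $m-j$ items have been picked before, so her pick costs at most $c'_{ij}$.
This gives bijections $f_i:X_i\to X'_i$ with $c_{ie}\le c'_{i,f_i(e)}$.
Hence $c_i(X_i)\le c'_i(X'_i)$, and $c_i(X_i\setminus\{e\})\le c'_i(X'_i\setminus\{f_i(e)\})\le s_i$ for all $e\in X_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rematch}}

Consider a finite bipartite multigraph between agents and items, whose edges are called \emph{contracts}.
Each vertex strictly ranks its contracts and prefers any of them to being unmatched.
A contract \emph{blocks} a matching if both endpoints strictly prefer it to what they have.
A matching is \emph{stable} if no contract blocks it.
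We use three standard facts~\cite{GS,HM}.
A stable matching can be found in time polynomial in the size of the multigraph.
All stable matchings cover the same vertices.
There is an \emph{agent-optimal} stable matching, which every agent weakly prefers to every other stable matching.

We need to handle exponentially many contracts.

\begin{lemma}\label{lem:stable}
Suppose there are at most $n$ agents and $n+1$ items.
Suppose the contracts between each agent and item form a \emph{chain}: they are indexed by a given, possibly empty, interval of $\{0,\ldots,K\}$, and the item prefers larger indices within the chain.
Suppose each agent ranks all her contracts by increasing index, breaking ties by item number.
Then a stable matching can be found with a number of operations and preference comparisons polynomial in $n$ and $\log K$.
\end{lemma}
\begin{proof}
We first compute the set $V$ of vertices covered by the stable matchings.
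Let $W\le n(n+1)(K+1)$ be the number of contracts, and assume $W\ge1$.
Give each contract weight $1$, and repeat the following $T=\lfloor4n\log_2W\rfloor+1$ times.
\begin{enumerate}
\item In each nonempty chain and for each $p\in[8n]$, select the first contract at which the cumulative weight reaches a fraction $p/(8n)$ of the weight of the chain.
\item Compute a stable matching $\mu$ of the selected contracts, and record the set of vertices it covers.
\item Double the weight of every contract of the full instance that blocks $\mu$.
\end{enumerate}
Within a chain, the contracts that the agent prefers to $\mu$ form a prefix, and those that the item prefers form a suffix.
The blocking contracts thus form an interval, which binary search finds.
The weights on each chain are therefore piecewise constant with at most $2T+1$ pieces, and each iteration takes polynomial time.

The blocking interval contains no selected contract, so it carries at most a fraction $1/(8n)$ of the weight of its chain.
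The final total weight is hence at most $W(1+\frac1{8n})^T\le W\,2^{T/(4n)}$.

Fix a stable matching $\nu$ of the full instance.
If no contract of $\nu$ blocks $\mu$, then both matchings are stable in the instance with contract set $\mu\cup\nu$, and so $\mu$ covers exactly $V$.
Thus every iteration that records a set other than $V$ doubles the weight of one of the at most $n$ contracts of $\nu$.
If this happened at least $T/2$ times, we would have $2^{T/(2n)}\le W\,2^{T/(4n)}$, contradicting the choice of $T$.
So $V$ is the set recorded in a strict majority of the iterations.

Now let $\nu^*$ be the agent-optimal stable matching, and let $z$ be an agent in $V$.
Truncate the ranking of $z$ by deleting all her contracts below some position.
If her contract in $\nu^*$ survives, then $\nu^*$ is still stable, and $z$ is still covered.
Conversely, a stable matching of the truncated instance that covers $z$ is stable in the full instance, so her contract in $\nu^*$ survives by agent-optimality.
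The truncated instance again consists of chains, and the procedure above decides whether $z$ is covered.
Binary search over the position therefore finds her contract in $\nu^*$.
Doing so for every agent gives $\nu^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rematch}]
Put $r_{zj}=s_z-d_z(j)\in[0,1]$.
With parameter $x$, agent $z$ bids $s_z-x\,r_{zj}$ on $j\in J$.

Fix a positive integer $K$.
For $z\in Z$, $j\in J$ and $a\in\{0,\ldots,K\}$, define a contract $(z,j,a)$ of \emph{price} $s_z-(a\theta_z/K)\,r_{zj}$, and keep it if its price is at most $g_j$.
Agents rank their contracts as in Lemma~\ref{lem:stable}.
Item $j$ prefers lower prices.
It breaks ties by larger $a$, and then by a fixed order of the agents in which $\pi^{-1}(j)$, if it exists, comes first.
Prices are nonincreasing in $a$, so Lemma~\ref{lem:stable} applies and gives a stable matching.

Since $(\pi,\theta)$ is competitive, the contract $(z,\pi(z),K)$ is kept and is the top choice of item $\pi(z)$.
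It would block if $z$ were unmatched.
Hence each $z\in Z$ has a contract $(z,\pi'(z),a_z)$ in the matching.
Let $x_z=a_z\theta_z/K$ and let $\ell$ be the spare item of $\pi'$.
For a matched item $j$ let $p_j$ be the price of its contract, and put $p_\ell=g_\ell$.
Then $p_j\le g_j$ for all $j$, and we claim that
\begin{equation}\label{eq:approx}
p_j\le s_y-x_y\,r_{yj}+\frac1K\qquad\text{for all }y\in Z,\ j\in J.
\end{equation}
If $a_y=0$, this follows from $g_j\le s_y$.
Otherwise $y$ prefers $(y,j,a_y-1)$ to her contract, and its price is at most the right side of \eqref{eq:approx}.
If that price were below $p_j$, this contract would be kept and would block.

For the fixed injection $\pi'$, the conclusion of the lemma is the following linear system in $\theta'$, where $y$ and $z$ range over $Z$:
\begin{equation}\label{eq:lp}
\begin{aligned}
&0\le\theta'_z\le\theta_z, &\qquad& s_z-\theta'_z\,r_{z,\pi'(z)}\le g_{\pi'(z)},\\
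&g_\ell\le s_y-\theta'_y\,r_{y\ell}, && s_z-\theta'_z\,r_{z,\pi'(z)}\le s_y-\theta'_y\,r_{y,\pi'(z)}.
\end{aligned}
\end{equation}
By \eqref{eq:approx}, the vector $x$ violates each inequality by at most $1/K$.
For each injection, the least achievable maximum violation is the optimum of a linear program that does not depend on $K$.
There are finitely many injections, so for large enough $K$ this optimum is zero for $\pi'$, and \eqref{eq:lp} is feasible.

For rational data, the standard bound on the size of linear programming optima shows that each nonzero optimum exceeds $2^{-R}$, where $R$ is polynomial in the encoding length of the data.
It thus suffices to take $K=2^R$.
We compute $\pi'$ by Lemma~\ref{lem:stable}, and let $\theta'$ be a vertex of the polytope \eqref{eq:lp}.
Both steps take polynomial time.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:time}}
\begin{proof}
It remains to show that the parameters have polynomial encoding length throughout the at most $m+n$ calls.
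Let $D$ be the least common denominator of the shares and normalized costs, and suppose that all current parameters are multiples of $1/Q$.
All bids, remaining budgets and caps are then multiples of $1/(DQ)$.
After multiplication by $D$, system \eqref{eq:lp} has integer coefficients of absolute value at most $D$, and its constant terms are multiples of $1/Q$.
By Cramer's rule, the coordinates of a vertex are multiples of $1/(Q\Delta)$ for some positive integer $\Delta\le n!\,D^n$.
Initially $Q=1$, so the parameters always have a common denominator at most $(n!\,D^n)^{m+n}$.
Since they lie in $[0,1]$, their encoding length is polynomial.
\end{proof}

\end{document}
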